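\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\pol}{\mathfrak{p}}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\overline{\mathcal{R}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ofu}{\textsc{OFU-LQ++}}
\newcommand{\lag}{\textsc{LagLQ}}
\newcommand{\sr}{\textsc{SR-LagLQ}}
\allowdisplaybreaks

\title{Minimax Optimal Optimistic Exploration in Linear-Quadratic\\
Regulators via Stable-Rank Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

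\begin{document}
\maketitle

\begin{abstract}
We ask how well optimism can explore in the linear quadratic regulator with $n$ states and $d$ inputs. Existing regret bounds for confidence-based algorithms grow at least as $(n+d)\sqrt{nT}$, whereas the minimax rate is $d\sqrt{nT}$. Abeille and Lazaric (2020) left open whether this gap can be closed. We close it by dividing the squared radius of their Lagrangian relaxation by the stable rank of an estimated sensitivity matrix. The resulting deterministic algorithm has expected regret $O(\|P_*\|^{3/2}d\sqrt{nT})$ plus a term polylogarithmic in $T$, where $P_*$ is the Riccati solution. The same bound holds for an explicit version that solves one Riccati equation per update. Our analysis is two-sided. It also determines, up to universal constants, the leading term of the regret of the two original algorithms on every system, and shows that neither is minimax optimal.
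\end{abstract}

\section{Introduction}

A controller that does not know its plant must pay for the information it needs. The linear quadratic regulator (LQR) is the simplest continuous model in which this price can be quantified. With $n$ states, $d$ inputs and $T$ steps, the worst-case expected regret of any algorithm is $\Omega(d\sqrt{nT})$, even when the system is known to lie in a small ball \citep{SF,ZS}. We recall what is known for the two main families of algorithms.

\textbf{Confidence-based methods.}
\citet{AS} obtained $\widetilde O(\sqrt T)$ regret by controlling the best model in a confidence ellipsoid, which requires solving a non-convex problem. \citet{CKM} replaced this problem by a semidefinite program. \citet{AL} proved a bound of order $(n+d)\sqrt n\,\kappa^{1/2}\|P_*\|^{3/2}\sqrt T$, up to logarithms, for the main regret term of a warm-started version of the non-convex method, called \ofu. Here $P_*$ is the Riccati solution and $\kappa\ge n$ is a normalized bound on its trace. Their main result is a tractable relaxation, \lag, with regret
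\begin{equation}\label{eq:old}
\widetilde O\big((n+d)\sqrt n\,\kappa^{3/2}\|P_*\|^2\sqrt T\big).
\end{equation}
They asked whether confidence-based methods are inherently worse than noise injection when $d\ll n$, or whether the analysis is loose. More recently, \citet{Bartos} obtained $\widetilde O(\sqrt T)$ regret with a cost bonus that usually needs only one Riccati equation, and a semidefinite program as a fallback. We know of no confidence-based algorithm proved to reach $d\sqrt{nT}$.

\textbf{Certainty equivalence with injected noise.}
Adding noise to the optimal controller of the estimated model also gives $\widetilde O(\sqrt T)$ regret \citep{MTR}. The best explicit bound we know of is $\widetilde O(\|P_*\|^{11/2}d\sqrt{nT})$, proved by \citet{SF} for Gaussian noise. Their sketched extension to martingale noise is optimal when $n\lesssim d^2$. \citet{WJ} removed the logarithms in $T$, in probability and without tracking the other parameters.

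In this paper we change the radius of \lag{} and replace \eqref{eq:old} by $O(\|P_*\|^{3/2}d\sqrt{nT})$ plus a polylogarithmic term (Thm.~\ref{thm:main}). The leading term has the minimax order in $n$, $d$ and $T$, has no logarithm, lowers the exponent $11/2$ to $3/2$, and holds for martingale noise. It follows from matching upper and lower bounds that also cover \ofu{} and \lag{} (Thm.~\ref{thm:two}). These show that a finer analysis of the original algorithms could not have closed the gap. Finally, one Riccati equation per update suffices, with no fallback solver (Thm.~\ref{thm:comp}).

Several ideas in the proofs come from earlier work. \citet{SF} separated the directions that are learned quickly from those learned slowly. That regret limits information underlies their lower bound and that of \citet{ZS}. \citet{WJ} removed logarithms by a self-bounding argument on the design matrix. For linear bandits with curved action sets, \citet{Ban} showed that low regret forces the design matrix to grow, and \citet{BY} used the growth caused by the optimistic rule in place of the optimism inequality.

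\section{Preliminaries}

The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^d$ obey
\[
x_{t+1}=A_*x_t+B_*u_t+\eta_{t+1}=\theta_*^\tp z_t+\eta_{t+1},\qquad x_0=0,
\]
where $z_t=(x_t;u_t)$ and $\theta_*^\tp=(A_*,B_*)$. The cost of step $t$ is $z_t^\tp Cz_t$, with $C=\diag(Q,R)$ known. We write $m=n+d$ and $L(K)=(I;K)$, and $\|\cdot\|$ is the operator norm.

\begin{assumption}\label{a:noise}
Conditionally on the past, $\eta_{t+1}$ has mean zero and covariance $I$, and $\E\exp(v^\tp\eta_{t+1})\le\exp(\sigma^2\|v\|^2/2)$ for all $v$. The constant $\sigma\ge1$ is known.
\end{assumption}

\begin{assumption}\label{a:sys}
The pair $(A_*,B_*)$ is stabilizable, and $C\succ0$ is scaled so that $\lambda_{\min}(C)=1$. A number $\Gamma\ge\max\{m,\sigma,\Tr P_*,\|C\|,\|\theta_*\|\}$ is known.
\end{assumption}

\begin{assumption}\label{a:warm}
The learner has $\theta_0$ and $\epsilon$ with $\|\theta_0-\theta_*\|\le\epsilon\le\Gamma^{-c_0}$, where $c_0$ is a sufficiently large universal constant.
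\end{assumption}

These assumptions are in force throughout. As in \citet{AL}, $\theta_0$ comes from an identification phase that is not counted in the regret. Its accuracy does not depend on $T$.

We write $c$ for positive universal constants, and $\asymp$ for equality up to such factors. We write $\pol$ for $\Gamma$ raised to a universal power. Both $c$ and $\pol$ may change from line to line, and \emph{neither depends on $c_0$}. The constant $c_0$ is fixed last, so that $\pol\epsilon^{1/12}\le1$ for each of the finitely many $\pol$ that occur.

Let $K(\theta)$ be the optimal gain of a model $\theta$, and put $K_*=K(\theta_*)$. The optimal average cost is $J_*=\Tr P_*$. Define
\[
A^c_*=A_*+B_*K_*,\quad \Sigma_*=A_*^c\Sigma_*A_*^{c\tp}+I,\quad H_*=R+B_*^\tp P_*B_*,\quad G_*=P_*A^c_*\Sigma_*^{1/2}.
\]
The matrix $G_*$ measures the sensitivity of the cost to the closed loop. It satisfies $\|G_*\|\le\|P_*\|^{3/2}$ (App.~\ref{app:pre}). Its \emph{stable rank} is $r_*=\|G_*\|_F^2/\|G_*\|^2\in[1,n]$, with $r_*=1$ if $G_*=0$. Hats denote the same objects for an estimate $\wh\theta$. We measure gains in the norms
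\[
|X|=\|\wh H^{1/2}X\wh\Sigma^{1/2}\|_F,\qquad |X|_*=\|H_*^{1/2}X\Sigma_*^{1/2}\|_F,
\]
both of which are at least $\|X\|_F$.

\textbf{The learning problem.}
The regret is $\R(T)=\sum_{t<T}(z_t^\tp Cz_t-J_*)$. Completing the square in the Riccati equation gives
\begin{gather}
\R(T)=\Rb(T)+N_T+2\sum_{t<T}\eta_{t+1}^\tp P_*\theta_*^\tp z_t-x_T^\tp P_*x_T,\label{eq:dec}\\
\Rb(T)=\sum_{t<T}\|u_t-K_*x_t\|_{H_*}^2,\qquad N_T=\sum_{t=1}^T(\eta_t^\tp P_*\eta_t-\Tr P_*).\nonumber
\end{gather}
We call $\Rb$ the pseudo-regret. The term $N_T$ is centered and is a function of the noise alone. The least-squares estimate is
\begin{equation}\label{eq:rls}
\wh\theta_t=V_t^{-1}\Big(\lambda\theta_0+\sum_{s<t}z_sx_{s+1}^\tp\Big)=\theta_*+V_t^{-1}\big(S_t+\lambda(\theta_0-\theta_*)\big),
\end{equation}
where $V_t=\lambda I+\sum_{s<t}z_sz_s^\tp$ and $S_t=\sum_{s<t}z_s\eta_{s+1}^\tp$. The next result is Thm.~1 of \citet{APS}, applied to $S_tv$ for each $v$ in a $1/2$-net of the sphere with at most $5^n$ points.

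\begin{proposition}\label{p:self}
Fix $U\succ0$ and $\delta\in(0,1)$, and let $U_t=U+\sum_{s<t}z_sz_s^\tp$. With probability at least $1-\delta$, for all $t$,
\[
\|U_t^{-1/2}S_t\|^2\le4\sigma^2\big(\log\det(U^{-1}U_t)+2\log(5^n/\delta)\big).
\]
\end{proposition}
By monotonicity, the inequality persists when $U_t$ is replaced by any larger matrix.

\section{A Common Form for \ofu{} and \lag}\label{sec:scheme}

Fix $T\ge2$, $\delta\in(0,1/2]$ and a nominal radius $\beta$ with $\beta^2\ge\sigma^2nm$. Set
\begin{equation}\label{eq:tune}
\iota=\log(T/\delta),\qquad\lambda=\epsilon^{-2}\max\{\beta^2,\iota\}.
\end{equation}
An episode that starts at time $\tau$ lasts until $\det V_t\ge2\det V_\tau$. At its start, a planner maps $(\wh\theta,V)=(\wh\theta_\tau,V_\tau)$ to a gain $K$, and the learner plays $u_t=Kx_t$. We write $K_t$ for the gain in use at time $t$.

Consider pairs $(K,W)$ such that $\wh A+\wh BK+W$ is stable, and let $\Sigma$ be the stationary covariance of this closed loop. The two planners of \citet{AL} minimize
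\[
\J(K,W)=\Tr\big(\Sigma L(K)^\tp CL(K)\big)
\]
under different constraints:
\begin{align}
\text{\ofu:}&\quad W=E^\tp L(K)\ \text{ for some $E$ with }\|V^{1/2}E\|_F\le\beta_\tau,\label{eq:ofu}\\
\text{\lag:}&\quad\|W\Sigma^{1/2}\|_F^2\le\beta_\tau^2\,\|V^{-1/2}L(K)\Sigma^{1/2}\|_F^2.\label{eq:lag}
\end{align}
We allow an additive error $\|V\|^{-2}$ in the objective and in \eqref{eq:lag}. We allow any radii with $\beta_\tau\in[\beta,2\beta]$ whenever $\det(V/\lambda)\le(1+T)^m$. The original tuning is of this form, with
\begin{equation}\label{eq:orig}
\beta^2=2n\sigma^2\big(\log(4n/\delta)+m\log(1+\kappa X^2T)\big),
\end{equation}
where $X\ge1$ is their bound on the state, of order $\sqrt\iota$ for a fixed system.

We add a safeguard. If the planner is undefined, or returns $K$ with $\|K-K(\theta_0)\|_F>\epsilon^{1/3}/2$, the learner plays $K(\theta_0)$. By the next lemma, this matters only for bounds in expectation.

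\begin{lemma}\label{l:stab}
For each planner in this paper, there is an event $\Omega$ of probability at least $1-\delta/2$ on which the safeguard is never used and, for all $t\le T$,
\[
\|z_t\|^2\le\pol\epsilon\lambda\le\lambda/2,\qquad\|V_t^{1/2}(\wh\theta_t-\theta_*)\|\le\pol\epsilon\sqrt\lambda.
\]
\end{lemma}

\section{A Rescaled Formulation of \lag}

\subsection{The Exploration Bonus and the Stable Rank}

Let $V^x$ and $V^{ux}$ be the upper-left and lower-left blocks of $V$. Put $\bar K=V^{ux}(V^x)^{-1}$, and let $\Lambda\succeq\lambda I_d$ be the Schur complement of $V^x$ in $V$. Then
\begin{equation}\label{eq:schur}
\|(x;u)\|_V^2=\|x+\bar K^\tp u\|_{V^x}^2+\|u\|_\Lambda^2,\qquad
\|(x;u)\|_{V^{-1}}^2=\|x\|_{(V^x)^{-1}}^2+\|u-\bar Kx\|_{\Lambda^{-1}}^2.
\end{equation}
The uncertainty $q(K)=\|V^{-1/2}L(K)\wh\Sigma^{1/2}\|_F^2$ of a gain therefore splits as
\[
q(K)=q_x+q_u(K),\qquad q_x=\Tr\big((V^x)^{-1}\wh\Sigma\big),\qquad q_u(K)=\|\Lambda^{-1/2}(K-\bar K)\wh\Sigma^{1/2}\|_F^2.
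\]
To leading order, each planner minimizes $|K-\wh K|^2$ minus a bonus (App.~\ref{app:plan}). The bonus is
\[
2\beta_\tau\|V^{-1/2}L(K)\wh\Sigma^{1/2}\wh G^\tp\|_F\ \text{ for \ofu},\qquad2\beta_\tau\|\wh G\|_F\sqrt{q(K)}\ \text{ for \lag}.
\]
The usual analysis charges the whole bonus to the regret. However, $q_x\asymp n/t$ is the same for all gains. Its only effect is to flatten the square root, which \emph{reduces} exploration. \ofu{} effectively sees only $\wh r$ of the $n$ state directions and gets less of this damping. \lag{} sees all of them, but its prefactor $\|\wh G\|_F$ exceeds $\|\wh G\|$ by $\sqrt{\wh r}$. We keep the damping and remove the excess. Our algorithm, \sr, is \lag{} with radius
\begin{equation}\label{eq:sr}
\beta_\tau=\beta/\sqrt{\wh r}.
\end{equation}

\subsection{Optimism and Regret}

With a nominal radius of the usual size, the rescaling preserves optimism.

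\begin{lemma}\label{l:opt}
Suppose that $\beta^2\ge c\sigma^2n(m\log T+\log(1/\delta))$ for a large enough $c$, and that $\|\theta_0-\theta_*\|\le\epsilon/(2\sqrt n)$. On $\Omega$, the optimal value of every planning problem of \sr{} is at most $J_*$.
\end{lemma}

Our regret analysis does not use this property, so it also allows radii without $\log T$.

\begin{theorem}\label{thm:main}
\sr{} satisfies the following bounds.
\begin{enumerate}
\item With $\beta^2=\sigma^2nm$ and $\delta=T^{-2}$,
\[
\E\,\R(T)\le c\,\sigma\|P_*\|^{3/2}\,d\sqrt{nT}+\pol\epsilon^{-2}\log^3T.
\]
\item With $\beta^2=\sigma^2n(m+\log(1/\delta))$, with probability at least $1-\delta$,
\[
\R(T)\le c\,\sigma\|P_*\|^{3/2}\sqrt{nd\big(d+\log(1/\delta)\big)T}+N_T+\pol\epsilon^{-2}\iota^3.
\]
For Gaussian noise, this holds without $N_T$ with probability at least $1-2\delta$.
\end{enumerate}
\end{theorem}

This follows from a two-sided bound for all three algorithms.

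\begin{theorem}\label{thm:two}
Let $a=b\sqrt{T/(\nu+d)}$, where
\[
(b,\nu)=\begin{cases}(\beta\|G_*\|,\ r_*)&\text{for \ofu},\\(\beta\|G_*\|_F,\ n)&\text{for \lag},\\(\beta\|G_*\|,\ n)&\text{for \sr}.\end{cases}
\]
For $\delta'\in(0,1)$, let $\xi=1+\sigma^2n\beta^{-2}\log(1/\delta')$. On $\Omega$, outside an event of probability at most $\delta'$,
\[
c^{-1}da-\pol\lambda\ \le\ \Rb(T)\ \le\ c\,\xi^2da+\pol\lambda\iota^2.
\]
\end{theorem}

In particular, the smallest radius allowed in Lem.~\ref{l:opt} costs a factor of at most $c\sqrt{\log T}$ in the leading term. Thm.~\ref{thm:two} also shows that the two original algorithms miss the minimax rate by a power of the dimension.

\begin{corollary}\label{c:sub}
Let $C=I$ and $\|B_*\|\le1$, and let the noise be standard Gaussian, with $\sigma=1$. Fix $\delta$ and $\epsilon$, and use the tuning \eqref{eq:orig}. For all large $T$, with probability at least $1-2\delta$:
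\begin{enumerate}
\item if $A_*=I/2$, then \lag{} has $\R(T)\asymp nd\sqrt{T\log T}$;
\item if $A_*$ has rank one and norm $1/2$, then \ofu{} has $\R(T)\asymp\sqrt{nd(n+d)T\log T}$.
\end{enumerate}
\end{corollary}

\section{Efficient Solution via a Trust-Region Problem}\label{sec:comp}

The planning problem of \sr{} has the form treated by the dichotomy search of \citet[Thm.~3]{AL}, which uses a logarithmic number of Riccati equations and a backup procedure. We can avoid both. The \emph{explicit planner} minimizes the second-order model
\[
\Phi(K)=|K-\wh K|^2-2\wh b\sqrt{q(K)},\qquad\wh b=\beta\|\wh G\|.
\]
This function need not be convex, but it can be minimized like a trust-region subproblem \citep{MS}. If $\wh b=0$, return $\wh K$. Otherwise:
\begin{enumerate}
\item Diagonalize $\wh H^{1/2}\Lambda\wh H^{1/2}=O\diag(l_1,\dots,l_d)O^\tp$, with $l_1\le\dots\le l_d$. Let $\wh y_i$ be the rows of $O^\tp\wh H^{1/2}(\wh K-\bar K)\wh\Sigma^{1/2}$.
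\item Put $y_i=l_i\wh y_i/(l_i-\alpha)$, and solve for $\alpha\in(0,l_1)$ the monotone equation
\begin{equation}\label{eq:secular}
\alpha^2\Big(q_x+\sum_i\|y_i\|^2/l_i\Big)=\wh b^{\,2}.
\end{equation}
\item If there is no root, set $\alpha=l_1$ and keep the formula for the rows with $l_i>l_1$. Set the other rows to zero, except $y_1$, which is any row that makes \eqref{eq:secular} hold.
\item Return $K=\bar K+\wh H^{-1/2}OY\wh\Sigma^{-1/2}$, where $Y$ has rows $y_i$.
\end{enumerate}

\begin{theorem}\label{thm:comp}
This procedure returns a global minimizer of $\Phi$. It uses one standard Riccati equation, one Lyapunov equation, a constant number of symmetric eigendecompositions and one scalar equation. With this planner, the statements about \sr{} in Thms.~\ref{thm:main} and~\ref{thm:two} remain true.
\end{theorem}

\section{Discussion}

\textbf{Computational complexity.}
On $\Omega$ there are $O(m\log T)$ updates. With the explicit planner, the only Riccati equation in an update is that of the estimated model, as for certainty equivalence.

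\textbf{Regret.}
The table compares leading terms for fixed $\sigma$ and $\delta$. The earlier bounds omit logarithms. The last column is the order of the pseudo-regret, with the tuning \eqref{eq:orig} in the first two rows.
\begin{center}
\begin{tabular}{lll}
\toprule
&Earlier upper bound&Thm.~\ref{thm:two}\\
\midrule
\ofu&$\kappa^{1/2}\|P_*\|^{3/2}m\sqrt{nT}$&$\sqrt{m/(r_*+d)}\;\|G_*\|\,d\sqrt{nT\log T}$\\
\lag&$\kappa^{3/2}\|P_*\|^2m\sqrt{nT}$&$\sqrt{r_*}\;\|G_*\|\,d\sqrt{nT\log T}$\\
Injected noise&$\|P_*\|^{11/2}d\sqrt{nT}$&\\
\sr&&$\|G_*\|\,d\sqrt{nT}$\\
\bottomrule
\end{tabular}
\end{center}
The experiment of \citet{AL} suggested that \lag{} might have regret $o(\sqrt T)$ on some systems. Since $A_*=(I+B_*R^{-1}B_*^\tp P_*)A_*^c$, we have $G_*\ne0$ whenever $A_*\ne0$. Under our assumptions, Thm.~\ref{thm:two} excludes this behavior on all such systems.

\textbf{Limitations.}
Our warm start is polynomially more accurate than that of \citet{AL}, and we have not computed the exponents in it or in the additive term. Asm.~\ref{a:noise} concerns all directions, whereas theirs is stated by coordinate. The two agree when the coordinates are conditionally independent. Optimism in every episode is certified only for the constrained planner and under the conditions of Lem.~\ref{l:opt}. Finally, we claim optimality in the worst case in $n$, $d$ and $T$, and not on each system.

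{\small
\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori and Szepesv\'ari(2011)]{AS} Y.~Abbasi-Yadkori and C.~Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. \emph{COLT}, 2011.
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abeille and Lazaric(2020)]{AL} M.~Abeille and A.~Lazaric. Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation. \emph{ICML}, 2020. arXiv:2007.06482.
\bibitem[Banerjee et~al.(2022)]{Ban} D.~Banerjee, A.~Ghosh, S.~R. Chowdhury and A.~Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. arXiv:2207.11597, 2022.
\bibitem[Bartos et~al.(2026)]{Bartos} M.~Bartos, B.~D. Lee, L.~Treven, A.~Krause, F.~D\"orfler and M.~N. Zeilinger. Optimistic online LQR via intrinsic rewards. arXiv:2603.28938, 2026.
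\bibitem[Ben~Yahmed et~al.(2026)]{BY} A.~Ben~Yahmed, M.~Abeille, D.~Janz and C.~Calauz\`enes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
\bibitem[Cohen et~al.(2019)]{CKM} A.~Cohen, T.~Koren and Y.~Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. \emph{ICML}, 2019.
\bibitem[Fazel et~al.(2018)]{Fazel} M.~Fazel, R.~Ge, S.~Kakade and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. \emph{ICML}, 2018.
\bibitem[Laurent and Massart(2000)]{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28(5), 2000.
\bibitem[Mania et~al.(2019)]{MTR} H.~Mania, S.~Tu and B.~Recht. Certainty equivalence is efficient for linear quadratic control. \emph{NeurIPS}, 2019.
\bibitem[Mor\'e and Sorensen(1983)]{MS} J.~J. Mor\'e and D.~C. Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.}, 4(3), 1983.
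\bibitem[Simchowitz and Foster(2020)]{SF} M.~Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. \emph{ICML}, 2020. arXiv:2001.09576.
\bibitem[Wang and Janson(2022)]{WJ} F.~Wang and L.~Janson. Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics. arXiv:2202.05799, 2022.
\bibitem[Ziemann and Sandberg(2022)]{ZS} I.~Ziemann and H.~Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.
\end{thebibliography}}

\appendix

\section{Structure of the Appendix}
Apps.~\ref{app:pre} and~\ref{app:plan} are deterministic and concern a single update. App.~\ref{app:stab} controls the trajectory and proves Lems.~\ref{l:stab} and~\ref{l:opt}. App.~\ref{app:reg} proves Thm.~\ref{thm:two}, and App.~\ref{app:main} deduces Thm.~\ref{thm:main} and Cor.~\ref{c:sub}. The regret proofs treat the explicit planner together with \sr. App.~\ref{app:comp} completes the proof of Thm.~\ref{thm:comp}.

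\section{Preliminaries}\label{app:pre}

\subsection{Lyapunov Stability}
Suppose that $P\succeq I$ and $A^\tp PA\preceq P-I$. Then $\|P^{1/2}A^k\|^2\le\|P\|(1-1/\|P\|)^k$. Hence the map $X\mapsto\sum_kA^kXA^{k\tp}$ and its adjoint have norm at most $\|P\|^2$, and $\Sigma=\sum_kA^kA^{k\tp}$ satisfies $\|P^{1/2}\Sigma P^{1/2}\|\le\|P\|^2$. In particular,
\[
\|G_*\|^2=\|P_*(\Sigma_*-I)P_*\|\le\|P_*\|^3.
\]
If $\|P\|\le\pol$, every matrix within a suitable distance $1/\pol$ of $A$ satisfies the same hypothesis with $2P$. Subtracting two Lyapunov equations shows that, on this neighborhood and for right-hand sides of norm at most $\pol$, their solutions are $\pol$-Lipschitz in the closed loop and in the right-hand side.

For symmetric $M$ and $P'$, the equation $\Sigma=A\Sigma A^\tp+I$ gives the cost-difference identity \citep[cf.][]{Fazel}
\begin{equation}\label{eq:cd}
\Tr(\Sigma M)-\Tr P'=\Tr\big(\Sigma\,[M+A^\tp P'A-P']\big).
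\end{equation}

\subsection{Sensitivity of the Estimated Controller}

\begin{lemma}\label{l:ce}
Let $\Delta=\theta_*-\wh\theta$, $\Delta_B=B_*-\wh B$ and $g=\|\Delta^\tp L(\wh K)\|_F$. Suppose that $\|\Delta\|\le\pol\epsilon$. Then $\wh\theta$ is stabilizable, and $\wh K,\wh P,\wh H,\wh\Sigma,\wh G$ have norm at most $\pol$ and lie within $\pol\epsilon$ of their true values. Moreover,
\[
|\wh K-K_*|_*\le c\|\wh H^{-1/2}\Delta_B^\tp\wh G\|_F+\pol g,\qquad\|\wh G-G_*\|_F\le\pol\big(\epsilon\|\wh G\|+g\big).
\]
\end{lemma}
In particular, $\wh H$ and $\wh\Sigma$ are within a factor $2$ of $H_*$ and $\Sigma_*$ in the semidefinite order, so $|\cdot|\asymp|\cdot|_*$.

\begin{proof}
The gain $K_*$ stabilizes $\wh\theta$ with cost at most $2\Gamma$. Thus $\Tr\wh P\le2\Gamma$, which gives the norm bounds and $g\le\pol\epsilon$. Under $\wh K$, the true closed loop is $A'=\wh A^c+\Delta^\tp L(\wh K)$. Its cost matrix $P'\succeq P_*$ satisfies $\|P'-\wh P\|\le\pol g$. Since $R\wh K+\wh B^\tp\wh P\wh A^c=0$, the matrix $N=R\wh K+B_*^\tp P'A'$ satisfies
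\[
\|N-\Delta_B^\tp\wh P\wh A^c\|_F\le\pol g.
\]
Put $X=\wh K-K_*$. Applying \eqref{eq:cd} to the closed loop $A_*^c$ gives
\[
0\ge J_*-\Tr P'=\Tr\big(\Sigma_*[X^\tp(R+B_*^\tp P'B_*)X-2X^\tp N]\big)\ge|X|_*^2-2\Tr(\Sigma_*X^\tp N).
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:X}
|X|_*\le2\|H_*^{-1/2}N\Sigma_*^{1/2}\|_F\le\pol\big(\epsilon\|\wh G\|+g\big).
\end{equation}
Since $A_*^c-\wh A^c=\Delta^\tp L(\wh K)-B_*X$, the last bound also holds for $A_*^c-\wh A^c$. By the Lipschitz property, it holds for $P_*-\wh P$ and $\Sigma_*-\wh\Sigma$. The square root is Lipschitz on $\{\Sigma\succeq I\}$, so it holds for $G_*-\wh G$. It follows that $\|H_*-\wh H\|\le\pol\epsilon$. Finally, replacing $H_*,\Sigma_*$ by $\wh H,\wh\Sigma$ in the middle term of \eqref{eq:X} costs a factor of at most $2$.
\end{proof}

\section{The Planning Step}\label{app:plan}

Fix $V\succeq\lambda I$ and $\wh\theta$ as in Lem.~\ref{l:ce}. For \ofu, let $\wh b=\beta_\tau\|\wh G\|$ and $D=\wh G^\tp/\|\wh G\|$, with $D=I$ if $\wh G=0$. For \lag, let $\wh b=\beta_\tau\|\wh G\|_F$ and $D=I$. For \sr{} and the explicit planner, let $\wh b=\beta\|\wh G\|$ and $D=I$. Note that $\beta\|\wh G\|=\beta_\tau\|\wh G\|_F$ under \eqref{eq:sr}. In all cases,
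\[
\|D\|=1,\qquad\beta\|\wh G\|\le\wh b\le\pol\beta\le\pol\epsilon\sqrt\lambda.
\]
Define $f(K)=\|V^{-1/2}L(K)\wh\Sigma^{1/2}D\|_F^2$ and $f_x=\|(V^x)^{-1/2}\wh\Sigma^{1/2}D\|_F^2$. By \eqref{eq:schur},
\[
f_x\le f(K)=f_x+\|\Lambda^{-1/2}(K-\bar K)\wh\Sigma^{1/2}D\|_F^2\le f_x+q_u(K)\le q(K).
\]
With $\wh\ell=\lambda_{\min}(\wh H^{1/2}\Lambda\wh H^{1/2})\ge\lambda$, the triangle inequality gives
\begin{equation}\label{eq:qlip}
\sqrt{q(K')}\le\sqrt{q(K)}+|K'-K|\,\wh\ell^{-1/2}.
\end{equation}

The next lemma bounds the exploration of the planner from above and from below.

\begin{lemma}\label{l:plan}
Let $K$ be the output of any of the planners. Write $s=|K-\wh K|$, $q=q(K)$ and $q_u=q_u(K)$. Then $s^2\le\pol\epsilon$, and
\begin{equation}\label{eq:plan}
s^2\le\frac{4\wh b\,q_u}{\sqrt{f_x+q_u}}+2\epsilon\lambda q,\qquad\wh b\le5\wh\ell\sqrt{\max\{f_x+q_u,\ \epsilon q\}}.
\end{equation}
\end{lemma}

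\begin{proof}
We first show that $s^2\le\pol\epsilon$ and that every $K'$ with $s'=|K'-\wh K|\le\sqrt\epsilon$ satisfies
\begin{equation}\label{eq:star}
\tfrac12s^2-2\wh b\sqrt{f(K)}\le2s'^2-2\wh b\sqrt{f(K')}+\epsilon\lambda q.
\end{equation}
For the explicit planner, \eqref{eq:star} follows from $\Phi(K)\le\Phi(K')$. Also, $\Phi(K)\le\Phi(\wh K)\le0$ gives $s^2\le2\wh b\sqrt q\le\pol\epsilon(1+s)$, so $s^2\le\pol\epsilon$. Steps 1--3 treat the other planners.

\textbf{Step 1 (expansion).}
Take any stable pair $(K,W)$, and put $X=K-\wh K$ and $w=\|W\wh\Sigma^{1/2}\|_F$. By \eqref{eq:cd} and the Riccati equation of $\wh\theta$,
\begin{equation}\label{eq:exact}
\J(K,W)-\Tr\wh P=\Tr\Big(\Sigma\big[X^\tp\wh HX+2W^\tp\wh P(\wh A^c+\wh BX)+W^\tp\wh PW\big]\Big).
\end{equation}
By the Lipschitz property, there is $\pol_0$ such that any pair with $h:=\pol_0(|X|+w)\le1/10$ is stable and has $\|\Sigma-\wh\Sigma\|\le h$. Then $(1-h)\wh\Sigma\preceq\Sigma\preceq(1+h)\wh\Sigma$, and
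\begin{equation}\label{eq:exp}
\Big|\J(K,W)-\Tr\wh P-|X|^2-2\langle W\wh\Sigma^{1/2},\wh G\rangle\Big|\le h|X|^2+\pol w(|X|+w)\le\tfrac18|X|^2+\pol w^2.
\end{equation}
The \emph{frozen} constraint is \eqref{eq:ofu} itself, or \eqref{eq:lag} with $\wh\Sigma$ in place of $\Sigma$. It implies $w\le\beta_\tau\sqrt{q(K)}$. By Cauchy--Schwarz, the minimum of $\langle W\wh\Sigma^{1/2},\wh G\rangle$ under it is $-\wh b\sqrt{f(K)}$. For \eqref{eq:ofu}, this uses
\[
\langle E^\tp L(K)\wh\Sigma^{1/2},\wh G\rangle=\langle V^{1/2}E,\ V^{-1/2}L(K)\wh\Sigma^{1/2}\wh G^\tp\rangle.
\]

\textbf{Step 2 (the returned pair).}
The pair $(\wh K,0)$ is feasible, so the output $(K,W)$ has $\J(K,W)\le\Tr\wh P+\lambda^{-2}\le\pol$. As $C\succeq I$ and $\Sigma\succeq I$, this bounds $\|L(K)\Sigma^{1/2}\|_F$, $\|\Sigma\|$ and $\|K\|$ by $\pol$. The constraint then gives $\|W\|_F\le\pol\epsilon$, and \eqref{eq:exact} gives $s^2\le\pol\epsilon$. Thus \eqref{eq:exp} applies.

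For \ofu, the pair satisfies the frozen constraint. For \eqref{eq:lag}, using $\|V\|^{-1}\le q\le1$,
\[
w\le(1+2h)(\beta_\tau\sqrt q+q).
\]
In both cases $w\le c\beta\sqrt q$, and $\langle W\wh\Sigma^{1/2},\wh G\rangle\ge-\wh b\sqrt{f(K)}-\pol h\beta\sqrt q-\pol q$. By \eqref{eq:exp} and Young's inequality,
\begin{equation}\label{eq:low}
\J(K,W)-\Tr\wh P\ge\tfrac34s^2-2\wh b\sqrt{f(K)}-\pol\beta^2q.
\end{equation}

\textbf{Step 3 (a competitor).}
Given $K'$, let $h'=\pol_0(s'+\beta_\tau\sqrt{q(K')})\le\pol\sqrt\epsilon$. Let $W'$ be the minimizer under the frozen constraint at $K'$, multiplied by $1-2h'$. The pair $(K',W')$ is feasible, because $(1-2h')\sqrt{1+h'}\le\sqrt{1-h'}$. By \eqref{eq:exp} and Young's inequality,
\[
\J(K',W')-\Tr\wh P\le\tfrac54s'^2-2\wh b\sqrt{f(K')}+\pol\beta^2q(K').
\]
We have $\J(K,W)\le\J(K',W')+q$ and $\beta^2\le\epsilon^2\lambda$. By \eqref{eq:qlip}, $q(K')\le2q+4(s^2+s'^2)/\lambda$. Together with \eqref{eq:low}, these bounds give \eqref{eq:star}.

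\textbf{Step 4 (two choices of $K'$).}
Taking $K'=\wh K$ in \eqref{eq:star} gives
\[
s^2\le4\wh b\big(\sqrt{f_x+q_u}-\sqrt{f_x}\big)+2\epsilon\lambda q,
\]
which implies the first inequality in \eqref{eq:plan}. Next, let $v$ be a unit eigenvector of $\wh H^{1/2}\Lambda\wh H^{1/2}$ for $\wh\ell$, and let $v'$ be a unit vector with $\|D^\tp v'\|=1$. Take
\[
K'=\wh K\pm s'\,\wh H^{-1/2}vv'^\tp\wh\Sigma^{-1/2},\qquad s'=\tfrac12\wh b\,\wh\ell^{-1/2}\le\pol\epsilon\le\sqrt\epsilon.
\]
By the parallelogram law, $f(K')\ge s'^2/\wh\ell$ for one of the signs. Then \eqref{eq:star} gives $\wh b^{\,2}/(2\wh\ell)\le2\wh b\sqrt{f(K)}+\epsilon\lambda q$. Hence $y=\wh b/(\wh\ell\sqrt{\max\{f_x+q_u,\epsilon q\}})$ satisfies $y^2/2\le2y+1$, and so $y\le5$.
\end{proof}

\section{Sequential Stability and Optimism}\label{app:stab}

\subsection{High-Probability Events}
Let $\Omega$ be the event on which Prop.~\ref{p:self} holds with $U=\lambda I$ at level $\delta/4$ and, for every integer interval $\I\subset[0,T)$,
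\begin{equation}\label{eq:ev}
\Big\|\sum_{s\in\I}(\eta_{s+1}\eta_{s+1}^\tp-I)\Big\|\le\pol\epsilon(|\I|+\lambda),\qquad
\Big\|\sum_{s\in\I}z_s\eta_{s+1}^\tp\Big\|\le\pol\epsilon\Big(\sum_{s\in\I}\|z_s\|^2+\lambda\Big).
\end{equation}
Each entry of the two sums is a martingale. At $\pm\epsilon$, the conditional log-moment generating function of an increment is at most $c\sigma^4\epsilon^2$ for the first sum, whose increments are sub-exponential. It is at most $\sigma^2\epsilon^2\|z_s\|^2/2$ for the second. Apply Markov's inequality to the corresponding exponential supermartingales, of which there are at most $cm^2T^2$. Since $\log(cm^2T^2/\delta)/\epsilon\le\pol\epsilon\lambda$, this proves \eqref{eq:ev} with probability at least $1-\delta/4$. Thus $\mathbb P(\Omega)\ge1-\delta/2$.

\subsection{Proof of Lemma~\ref{l:stab}}
Lem.~\ref{l:ce} gives $\|K(\theta_0)-K_*\|_F\le\pol\epsilon$, so the safeguard ensures $\|K_t-K_*\|_F\le\epsilon^{1/3}$. On every trajectory, therefore,
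\begin{equation}\label{eq:contract}
\|x_{t+1}\|_{P_*}\le\big(1-\tfrac1{4\Gamma}\big)\|x_t\|_{P_*}+\|\eta_{t+1}\|_{P_*}.
\end{equation}
On $\Omega$, \eqref{eq:ev} for single steps gives $\|\eta_t\|^2\le\pol\epsilon\lambda$. Hence $\|z_t\|^2\le\pol\epsilon\lambda\le\lambda/2$ and $\det(V_t/\lambda)\le(1+T)^m$. By \eqref{eq:rls} and Prop.~\ref{p:self},
\begin{equation}\label{eq:conf}
\|V_t^{1/2}(\wh\theta_t-\theta_*)\|\le c\sigma\sqrt{m\log T+\log(1/\delta)}+\sqrt\lambda\,\|\theta_0-\theta_*\|\le\pol\epsilon\sqrt\lambda.
\end{equation}
So Lems.~\ref{l:ce} and~\ref{l:plan} apply at each update. The output of the planner is within $\pol\sqrt\epsilon$ of $K(\theta_0)$ and is accepted. The argument at an update uses only earlier gains, so by induction it also applies to the algorithms run without the safeguard.\qed

\subsection{Proof of Lemma~\ref{l:opt}}
Here $\sqrt\lambda=\beta/\epsilon$, so \eqref{eq:conf} gives $\|V^{1/2}\Delta\|\le\beta/\sqrt n\le\beta_\tau$. The pair $(K_*,\Delta^\tp L(K_*))$ has closed loop $A_*^c$ and cost $J_*$. It satisfies \eqref{eq:lag}, because
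\[
\|\Delta^\tp L(K_*)\Sigma_*^{1/2}\|_F\le\|V^{1/2}\Delta\|\,\|V^{-1/2}L(K_*)\Sigma_*^{1/2}\|_F.
\]
\qed

\subsection{The Design Matrix}
Let $V_t^x,\bar K_t,\Lambda_t$ be obtained from $V_t$, and put $\ell_t=\lambda_{\min}(H_*^{1/2}\Lambda_tH_*^{1/2})\ge\lambda$. By \eqref{eq:schur}, $\|u\|_\Lambda^2=\min_x\|(x;u)\|_V^2$, so $\Lambda$ is monotone and homogeneous in $V$. Evaluating the first identity of \eqref{eq:schur} at $x=-K_*^\tp u$ gives
\begin{equation}\label{eq:info}
\Tr(H_*\Lambda_t)+\Tr\big(H_*(\bar K_t-K_*)V_t^x(\bar K_t-K_*)^\tp\big)=\Rb(t)+\lambda\Tr\big(H_*(I+K_*K_*^\tp)\big)=:\En_t.
\end{equation}
The sequence $\En_t$ is nondecreasing, and $0\le\En_t-\Rb(t)\le\pol\lambda$. We write $q(t)$ and $q_u(t)$ for the values of $q(K)$ and $q_u(K)$ computed at the start of the episode that contains $t$.

\begin{lemma}\label{l:design}
On $\Omega$, the following hold for $t\le T$.
\begin{enumerate}
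\item $\frac12(\lambda I+t\Sigma_*)\preceq V_t^x\preceq2(\lambda I+t\Sigma_*)$ and $\Rb(t)\le t+\lambda$.
\item If $t$ lies in, or ends, the episode that starts at $\tau$, then $\det V_t\le3\det V_\tau$ and $V_t\preceq3V_\tau$.
\item $\Rb(T)\le2\sum_{s<T}|K_s-K_*|_*^2+\lambda$.
\item $\sum_{t\le s<T}q_u(s)\le c+c\log(\det\Lambda_T/\det\Lambda_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M_\I=\sum_{s\in\I}x_sx_s^\tp$. Expand $x_{s+1}x_{s+1}^\tp$ and sum over $\I$. Using \eqref{eq:ev}, $\|K_s-K_*\|_F\le\epsilon^{1/3}$ and $\|x_s\|^2\le\pol\epsilon\lambda$, we get
\[
\big\|M_\I-A_*^cM_\I A_*^{c\tp}-|\I|I\big\|\le\pol\epsilon^{1/3}\big(\|M_\I\|+|\I|+\lambda\big).
\]
Inverting the Lyapunov operator and absorbing $\|M_\I\|$ gives
\begin{equation}\label{eq:cov}
\big\|M_\I-|\I|\Sigma_*\big\|\le\pol\epsilon^{1/3}(|\I|+\lambda).
\end{equation}
Together with $\Rb(t)\le\pol\epsilon^{2/3}\Tr M_{[0,t)}$, this proves item 1. One step multiplies $\det V_t$ by at most $3/2$, and all eigenvalues of $V_\tau^{-1}V_t$ are at least $1$. This proves item 2.

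Call an episode $\I$ \emph{long} if $|\I|\ge\epsilon^{1/4}\lambda$. In that case \eqref{eq:cov} gives $\frac12|\I|\Sigma_*\preceq M_\I\preceq2|\I|\Sigma_*$. Every completed episode is long, because
\[
\lambda\log2\le\sum_{s\in\I}\|z_s\|^2\le\pol\big(|\I|+\epsilon^{1/3}\lambda\big).
\]
A short final episode adds at most $\lambda$ to $\Rb(T)$, and item 3 follows. It adds at most $1$ to the sum in item 4, since $q\le\pol/\lambda$.

Now take a long episode $\I=[\tau,\tau')$ with gain $K$. By item 2, $V_\tau^x\succeq M_\I/2$. By \eqref{eq:schur},
\[
\|u\|_{\Lambda_{\tau'}}^2-\|u\|_{\Lambda_\tau}^2\ge\min_x\Big\{\tfrac12\|x+\bar K_\tau^\tp u\|_{M_\I}^2+\|x+K^\tp u\|_{M_\I}^2\Big\}=\tfrac13\|(K-\bar K_\tau)^\tp u\|_{M_\I}^2.
\]
The eigenvalues of $\Lambda_\tau^{-1}\Lambda_{\tau'}$ lie in $[1,3]$. Therefore
\[
|\I|\,q_u(\tau)\le c\Tr(\Lambda_\tau^{-1}\Lambda_{\tau'}-I)\le c\log(\det\Lambda_{\tau'}/\det\Lambda_\tau).
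\]
Sum this over episodes, beginning with the one that contains $t$. If that episode starts at $\tau$, then $\det\Lambda_t\le3\det\Lambda_\tau$ by item 2 and $\det V=\det V^x\det\Lambda$. This proves item 4.
\end{proof}

\section{Regret Bounds (Proof of Theorem~\ref{thm:two})}\label{app:reg}

We work on $\Omega$. Let $\lambda\le t<T$, and let $\tau$ be the start of the episode that contains $t$. By Lem.~\ref{l:design},
\begin{equation}\label{eq:vx}
t\Sigma_*/6\preceq V_\tau^x\preceq4t\Sigma_*,\qquad\ell_t/3\le\ell_\tau\le\ell_t.
\end{equation}
In this episode, then, $q_x\asymp n/t$, $f_x\asymp\|D\|_F^2/t$ and $\wh\ell\asymp\ell_t$. With item 4 of Lem.~\ref{l:design}, this gives
\begin{equation}\label{eq:sumq}
\sum_{\lambda\le t<T}q(t)\le\pol\iota.
\end{equation}
Define
\[
\bar q(t)=\nu/t+q_u(t),\qquad\Pi_\tau=\Lambda_\tau^{-1/2}(-\bar K_\tau,\ I),\qquad\zeta(t)=\|\Pi_\tau S_\tau\|_F.
\]
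Then $q(t)\le\pol\,\bar q(t)$. Block inversion gives $\Pi_\tau=\Lambda_\tau^{1/2}(0,\ I)V_\tau^{-1}$ and $\Pi_\tau V_\tau\Pi_\tau^\tp=I$.

\subsection{Bounding the Regret of One Step}

\begin{lemma}\label{l:step}
For $\lambda\le t<T$, omitting the argument $t$,
\[
b\le c\,\ell_t\sqrt{\bar q},\qquad|K_t-K_*|_*^2\le c\,b\Big(\frac{q_u}{\sqrt{\bar q}}+\frac{\zeta^2}{\beta^2}\sqrt{\bar q}\Big)+\pol\lambda\iota\,q.
\]
\end{lemma}

\begin{proof}
Lem.~\ref{l:plan} gives $\wh b\le5\wh\ell\sqrt q$ and $s^2\le4\wh b\sqrt q+2\epsilon\lambda q\le22\wh\ell q$. By \eqref{eq:qlip}, $q(\wh K)\le36q$. By Lem.~\ref{l:stab}, the quantity $g$ of Lem.~\ref{l:ce} satisfies
\[
g\le\|V_\tau^{1/2}\Delta\|\sqrt{q(\wh K)}\le\pol\epsilon\sqrt{\lambda q}.
\]

\textbf{Case 1: $\|\wh G-G_*\|_F\ge\|\wh G\|/2$.}
Lem.~\ref{l:ce} then gives $\|\wh G\|_F+\|G_*\|_F+|\wh K-K_*|_*\le\pol g$. Hence $b+\wh b\le\pol\epsilon^2\lambda\sqrt q$. It follows that $b\le\lambda\sqrt{\bar q}$ and $s^2+|\wh K-K_*|_*^2\le\lambda q$, which proves both claims.

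\textbf{Case 2: $\|\wh G-G_*\|_F<\|\wh G\|/2$.}
Now $\|\wh G\|\asymp\|G_*\|$ and $\|\wh G\|_F\asymp\|G_*\|_F$. Hence $\wh b\asymp b$, $\|D\|_F^2\asymp\nu$ and $f_x+q_u\asymp\bar q$. Since $\epsilon q\le\bar q$, \eqref{eq:plan} gives the first claim and
\[
s^2\le c\,b\,q_u/\sqrt{\bar q}+\lambda q.
\]
It remains to bound $|\wh K-K_*|_*$. By \eqref{eq:rls},
\[
\Lambda_\tau^{1/2}\Delta_B^\tp=-\Pi_\tau S_\tau-\lambda\Pi_\tau(\theta_0-\theta_*).
\]
By \eqref{eq:info}, \eqref{eq:vx} and $\En_\tau\le\pol t$, we have $\|\bar K_\tau\|\le\pol$, so $\|\Pi_\tau\|^2\le\pol/\wh\ell$. Using Lem.~\ref{l:ce} and $\|\wh G\|\le\wh b/\beta$,
\[
|\wh K-K_*|_*^2\le\frac{c\,\wh b^{\,2}}{\beta^2\wh\ell}\Big(\zeta^2+\frac{\pol\lambda^2\epsilon^2}{\wh\ell}\Big)+\pol g^2\le c\,b\,\frac{\zeta^2}{\beta^2}\sqrt{\bar q}+\pol\lambda\iota\,q.
\]
The last step uses $\wh b/\wh\ell\le c\sqrt{\bar q}$, $\wh b/\wh\ell\le5\sqrt q$ and $\lambda\epsilon^2\le\beta^2\iota$.
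\end{proof}

\subsection{Growth of the Information and the Lower Bound}

We first dispose of two cases. If $b=0$, the theorem follows from Lem.~\ref{l:step}, \eqref{eq:sumq} and item 3 of Lem.~\ref{l:design}, as $|K_t-K_*|_*\le1$ for $t<\lambda$. If $T\le\pol\lambda$, then both $\Rb(T)$ and $da$ are at most $\pol\lambda$.

We may therefore assume that $b>0$, $T\ge2\lambda$ and $\En:=\En_T\le2T$. For $0\le j\le j_{\max}:=\lfloor\log_2(T/\lambda)\rfloor$, set
\[
T_j=\lceil2^{-j}T\rceil,\qquad\omega=\frac{\En}{da},\qquad\psi_j=1+\log\frac{\En}{d\,\ell_{T_j}},\qquad\chi_j=1+j+\max\{0,\log\omega\}.
\]
For $j<j_{\max}$, let $\I_j=[T_{j+1},T_j)$. By \eqref{eq:info}, $\psi_j\ge1$. By the AM--GM inequality, $\det(H_*\Lambda_T)\le(\En/d)^d$. So item 4 of Lem.~\ref{l:design} gives
\begin{equation}\label{eq:block}
\sum_{t\in\I_j}q_u(t)\le c\,d\,\psi_{j+1}.
\end{equation}
Some $t\in\I_j$ thus has $\bar q(t)\le c(\nu+d)\psi_{j+1}2^j/T$. The first claim of Lem.~\ref{l:step} at that time yields $\ell_{T_j}\ge a2^{-j/2}/(c\sqrt{\psi_{j+1}})$, and hence
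\begin{equation}\label{eq:rec}
\psi_j\le c+\log\omega+j/2+\tfrac12\log\psi_{j+1}.
\end{equation}
At the last index, $\psi_{j_{\max}}\le1+\log(2T/\lambda)\le3+j_{\max}$. Downward induction on $j$, using $\log y\le y/2$, gives
\begin{equation}\label{eq:psi}
\psi_j\le c\,\chi_j\qquad\text{for all }0\le j\le j_{\max}.
\end{equation}
If $\omega\le1$, then $\psi_1\le c$, and \eqref{eq:rec} at $j=0$ gives $\log\omega\ge-c$. So $\En\ge da/c$ in all cases, which proves the lower bound.

\subsection{Bounding the Estimation Noise}

For the upper bound we may assume $\omega\ge1$. Using \eqref{eq:conf} to bound $\zeta$ would cost a logarithm. We instead apply Prop.~\ref{p:self} with regularizers of the right size. Define the deterministic positive definite matrix
\[
V^\circ=\frac{nT}m\,L(K_*)\Sigma_*L(K_*)^\tp+a\,\diag(0,H_*^{-1}).
\]
Take $U=e^{-i}V^\circ$ at level $2^{-i}\delta'$, for $i=1,2,\dots$. Outside an event of probability $\delta'$, the matrices $Z_{i,\tau}=(V_\tau+e^{-i}V^\circ)^{-1/2}S_\tau$ satisfy, for all $i$ and $\tau$,
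\[
\|Z_{i,\tau}\|^2\le c\sigma^2\Big(\log\det\big(I+e^i(V^\circ)^{-1}V_\tau\big)+n+i+\log(1/\delta')\Big).
\]
In the coordinates $(x,\,u-K_*x)$, the matrix $V^\circ$ is block diagonal. So, for $\tau\le T$,
\[
\Tr\big((V^\circ)^{-1}V_\tau\big)=\frac m{nT}\Tr(\Sigma_*^{-1}V_\tau^x)+\frac{\En_\tau}a\le4m+d\omega.
\]
By the AM--GM inequality, the log-determinant is at most $m\log(1+e^i(4+\omega))$. Therefore
\begin{equation}\label{eq:Z}
\|Z_{i,\tau}\|^2\le c\sigma^2\big(m(i+\log\omega)+\log(1/\delta')\big).
\end{equation}

Fix $t\in\I_j$, with episode start $\tau$. Write $\Pi_\tau S_\tau=YZ_{i,\tau}$, where $Y=\Pi_\tau(V_\tau+e^{-i}V^\circ)^{1/2}$. Then $YY^\tp=I+e^{-i}(M_1+M_2)$, with
\[
M_1=\frac{nT}m\,\Lambda_\tau^{-1/2}(K_*-\bar K_\tau)\Sigma_*(K_*-\bar K_\tau)^\tp\Lambda_\tau^{-1/2},\qquad M_2=a\,\Lambda_\tau^{-1/2}H_*^{-1}\Lambda_\tau^{-1/2}.
\]
By \eqref{eq:info}, \eqref{eq:vx} and $\omega\ge1$,
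\[
\Tr M_1\le\frac{nT}m\cdot\frac{6\En}{t\,\ell_\tau}\le36\cdot2^je^{\psi_{j+1}}\frac{nd}m,\qquad\|M_2\|=\frac a{\ell_\tau}\le3e^{\psi_{j+1}}.
\]
Choose $i=\lceil4+j+\psi_{j+1}\rceil$, which is at most $c\chi_j$ by \eqref{eq:psi}. This data-dependent choice is allowed because \eqref{eq:Z} holds for all $i$. The $\min\{n,d\}$ largest eigenvalues of $YY^\tp$ then sum to at most $2\min\{n,d\}+nd/m\le5nd/m$. Since $Z_{i,\tau}$ has rank at most $n$, we obtain $\zeta(t)^2\le5(nd/m)\|Z_{i,\tau}\|^2$. With \eqref{eq:Z}, $\beta^2\ge\sigma^2nm$ and $\nu\le n$, this gives
\begin{equation}\label{eq:zeta}
\frac{\zeta(t)^2}{\beta^2}\le c\,\xi\,\chi_j\,\frac d{\nu+d}\qquad\text{for all }t\in\I_j.
\end{equation}

\subsection{Putting the Bounds Together}

We have the elementary inequality
\begin{equation}\label{eq:elem}
\frac{q_u}{\sqrt{\bar q}}+\frac d{\nu+d}\sqrt{\bar q}\le c\sqrt{\frac t{\nu+d}}\Big(q_u+\frac dt\Big).
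\end{equation}
For the first term, use $\bar q\ge\nu/t$ if $\nu\ge d$, and $q_u/\sqrt{\bar q}\le\sqrt{q_u}\le\sqrt{t/d}\,(q_u+d/t)$ otherwise. For the second, use $\sqrt{\bar q}\le\sqrt{t/(\nu+d)}\,\big(\bar q+(\nu+d)/t\big)$.

Combining Lem.~\ref{l:step} with \eqref{eq:zeta}, \eqref{eq:elem}, \eqref{eq:block} and \eqref{eq:psi},
\[
\sum_{t\in\I_j}|K_t-K_*|_*^2\le c\,\xi\,da\,2^{-j/2}\chi_j^2+\pol\lambda\iota\sum_{t\in\I_j}q(t).
\]
The steps before $T_{j_{\max}}$ contribute at most $3\lambda$. Sum over $j$, and use \eqref{eq:sumq} and item 3 of Lem.~\ref{l:design}. Since $(1+\log\omega)^2\le c\sqrt\omega$,
\[
\En\le c\,\xi\,da\,(1+\log\omega)^2+\pol\lambda\iota^2\le c\,\xi\sqrt{da\,\En}+\pol\lambda\iota^2.
\]
Hence $\Rb(T)\le\En\le c\,\xi^2da+\pol\lambda\iota^2$.\qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{c:sub}}\label{app:main}

Both tunings in Thm.~\ref{thm:main} have $\lambda\le\pol\epsilon^{-2}\iota$. Recall that $\|G_*\|\le\|P_*\|^{3/2}$.

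\textbf{Bounding the expected regret.}
By \eqref{eq:contract}, all terms of \eqref{eq:dec} are integrable, so $\E\R(T)\le\E\Rb(T)$. With $\beta^2=\sigma^2nm$, we have $da=\sigma\|G_*\|d\sqrt{nT}$ and $\xi\le1+\log(1/\delta')$. The algorithm does not depend on $\delta'$, so integrating the tail bound of Thm.~\ref{thm:two} gives
\[
\E\big[\Rb(T)\mathbf 1_\Omega\big]\le c\,da+\pol\lambda\iota^2.
\]
By \eqref{eq:contract}, $\Rb(T)\le\pol\sum_{t\le T}\|\eta_t\|^2$ on every trajectory. Cauchy--Schwarz then gives $\E[\Rb(T)\mathbf 1_{\Omega^c}]\le\pol T\sqrt\delta=\pol$. This proves part 1.

\textbf{Bounding the realized regret.}
Put $v_t=P_*\theta_*^\tp z_t=P_*A_*^cx_t+P_*B_*(u_t-K_*x_t)$. On $\Omega$, Lem.~\ref{l:design} gives
\[
\sum_{t<T}\|v_t\|^2\le4(T+\lambda)\|G_*\|_F^2+2\Gamma\,\Rb(T).
\]
Let $l=\log(8/\delta)$. For fixed $\gamma>0$, the exponential supermartingale bound gives, with probability at least $1-\delta/4$,
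\[
2\Big|\sum_{t<T}\eta_{t+1}^\tp v_t\Big|\le\gamma\sigma^2\sum_{t<T}\|v_t\|^2+2l/\gamma.
\]
Choose $1/\gamma=\sigma\|G_*\|_F\sqrt{T/l}+4\sigma^2\Gamma$. Then \eqref{eq:dec} yields
\begin{equation}\label{eq:real}
\big|\R(T)-N_T-\Rb(T)\big|\le\tfrac12\Rb(T)+6\sigma\|G_*\|\sqrt{nTl}+\pol\lambda.
\end{equation}
For part 2, apply Thm.~\ref{thm:two} with $\delta'=\delta/4$. Then $\xi\le4$ and $da\le\sigma\|G_*\|\sqrt{nd(d+\log(1/\delta))T}$, and \eqref{eq:real} gives the claim. For Gaussian noise, Lemma~1 of \citet{LM} gives
\[
N_T\le2\|P_*\|_F\sqrt{T\log(1/\delta)}+2\|P_*\|\log(1/\delta)
\]
with probability at least $1-\delta$. This is absorbed by the other terms.\qed

\textbf{Proof of Corollary~\ref{c:sub}.}
Comparison with $K=0$ gives $I\preceq P_*\preceq\frac43I$, and so $I\preceq\Sigma_*\preceq2I$. We have
\[
A_*=P_*^{-1/2}\big(I+P_*^{1/2}B_*B_*^\tp P_*^{1/2}\big)P_*^{1/2}A_*^c.
\]
Hence the singular values of $G_*$ and $A_*$ agree up to universal factors. Thus $\|G_*\|\asymp1$, with $r_*\asymp n$ in the first case and $r_*=1$ in the second. For large $T$, \eqref{eq:orig} gives $\beta^2\asymp nm\log T$. Thm.~\ref{thm:two} with $\delta'=\delta/4$ then gives the stated orders for $\Rb(T)$. By Chebyshev's inequality, $|N_T|\le\pol\sqrt{T/\delta}$ with probability at least $1-\delta$. This bound and the last two terms of \eqref{eq:real} are $o(\sqrt{T\log T})$, so $\R(T)\asymp\Rb(T)$.\qed

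\section{The Explicit Planner (Proof of Theorem~\ref{thm:comp})}\label{app:comp}

The case $\wh b=0$ is immediate. Otherwise, the left side of \eqref{eq:secular} is continuous and increases strictly from $0$ on $[0,l_1)$. If it never reaches $\wh b^{\,2}$, then $\wh y_i=0$ whenever $l_i=l_1$, and its limit at $l_1$ is at most $\wh b^{\,2}$. So the third step of the procedure is well defined.

In either case, $0<\alpha\le l_1$, \eqref{eq:secular} holds, and $(1-\alpha/l_i)y_i=\wh y_i$ for all $i$. Take any gain $K'$, with rows $y_i'$ in the same coordinates. The inequality $2\wh b\sqrt q\le\alpha q+\wh b^{\,2}/\alpha$ gives
\[
\Phi(K')\ge\sum_i\Big(\|y_i'-\wh y_i\|^2-\frac\alpha{l_i}\|y_i'\|^2\Big)-\alpha q_x-\frac{\wh b^{\,2}}\alpha.
\]
The right side is convex in $(y_i')$ and stationary at $(y_i)$. At that point it equals $\Phi(K)$, by \eqref{eq:secular}. Hence $K$ is a global minimizer.

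The Riccati equation of $\wh\theta$ provides $\wh P$, $\wh K$ and $\wh H$, and the Lyapunov equation provides $\wh\Sigma$. The square roots, $\|\wh G\|$ and $O$ come from symmetric eigendecompositions. Finally, the regret proofs use the planner only through Lem.~\ref{l:plan}, which covers every minimizer of $\Phi$.\qed

\end{document}
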